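# On the Amount of Text Needed for Linear Analogies in Word Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary attribute model of Korchinski, Karkada, Bahri and Wyart, the logarithm of the co-occurrence matrix $M$ embeds $m=2^d$ words in at most $d+1$ dimensions, with exact linear analogies. Unobserved word pairs make this logarithm undefined on a finite corpus, and we ask what its substitutes compute. For $N=m^\nu$ observed pairs and large $d$, we prove that: (i) log-counts, the regularized logarithm and the positive PMI all converge in operator norm to an entrywise *power* $M^\beta$, with an explicit exponent set by the corpus size; (ii) the embedding dimension needed to solve analogies is of order $d^p$, where the integer $p$ drops at explicit thresholds in $\nu$; (iii) no concave reweighting of the counts improves these thresholds; and (iv) skip-gram with negative sampling is not subject to them. For attribute strengths spread over $[0.1,0.7]$ and $N=m^{3/2}$, skip-gram solves analogies in dimension $d$, while all these spectral methods need dimension at least of order $d^6$.

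## 1. Introduction and Motivation

Korchinski et al. [1] explain relations such as
$$W_{\rm king}-W_{\rm man}+W_{\rm woman}\approx W_{\rm queen}$$
through a model in which each word is a list of $d$ binary attributes. The matrix $M(x,y)=P(x,y)/P(x)P(y)$ is then a Kronecker product. Its eigenvectors include the attributes and all their products, and products of strong attributes can outrank weak attributes. Passing to the pointwise mutual information (PMI) matrix $\log M$ removes every product.

This cancellation involves all entries of $M$, including those too small to be seen in a corpus. In practice one factorizes a substitute, such as $\log(1+\text{count})$, the positive PMI [2], or the matrix $\log(M+\varepsilon)$ used for the Wikipedia experiments of [1]. How much text does it take for the logarithm to work, and what does it do before then?

The effect is not an additive noise on the PMI. In the whole range that we study, the sampling fluctuations of the target matrix are exponentially small in relative operator norm. It is the *mean* of the target that changes with the corpus size.

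## 2. Our Contributions

(1). We show that the logarithm of a finite corpus is asymptotically a power $M^\beta$ (Theorem 1). The exponent equals $1$, so that the logarithm has no effect, up to a corpus size set by the mutual information between a word and its context. It then decreases continuously to $0$.

(2). We determine, up to constant factors, the embedding dimension needed for top-1 analogy completion (Theorem 2). The lower bound holds for every concave reweighting of the counts, and log-counts attain it.

(3). We show that a fixed regularizer $\varepsilon$, or clipping the PMI at zero, freezes the exponent at a positive value. Text beyond $N=m^2$ then changes neither the exponent nor the order of the required dimension.

(4). We prove that skip-gram with negative sampling (SGNS) recovers the attribute hypercube in dimension $d$, above a corpus size set by the Chernoff information (Theorem 3). This separates SGNS from the factorization of the matrix that it implicitly fits.

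## 3. Related Work

The model, its Kronecker eigensystem, and the observation that overlapping eigenbands harm analogies are due to [1]. That work treats the exact matrices $M$ and $\log M$, and perturbs the latter by independent noise or by pruning. Later work derives embedding geometry from symmetries of the bounded target $M^\star=2(M-1)/(M+1)$ [3, 4]. These theories take the co-occurrence statistics as given, whereas we follow their dependence on corpus size. Storan et al. [4] find multi-attribute modes in real embeddings, which the exact PMI of [1] cannot have. Theorem 1 shows that the same model does produce such modes from $M^\star$, and gives their eigenvalues.

Levy and Goldberg [2] showed that SGNS [5] implicitly fits a shifted PMI. They found that it nevertheless beats the SVD of the positive PMI on analogies, and conjectured that its weighting of word pairs is the reason. Dey et al. [6] found in simulations that this SVD estimates the population PMI much worse than SGNS does. We are not aware of an earlier proof of a separation in the dimension needed for analogies.

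Our proofs draw on several known ideas. Lemma 3 is an equivalence of ensembles, proved by tilting as in [7]; we need it uniformly over all $2^d$ eigenvalues. Liu et al. [8] relate threshold kernels on the sphere to Brownian motion, which is close in spirit to Theorem 1. Lemma 4 combines the leave-one-out method [9] with the parity argument of Santha and Vazirani [10]. The first step of Theorem 3 is the standard Hellinger bound for maximum likelihood [11].

## 4. A model for co-occurrence counts

We use the symmetric model of [1]. The $m=2^d$ words $x\in\{\pm1\}^d$ are equally frequent, and
$$M(x,y)=\prod_{k=1}^d(1+s_kx_ky_k)=\prod_{k=1}^d\frac{e^{J_kx_ky_k}}{\cosh J_k},\qquad s_k=\tanh J_k .$$
The strengths lie in a fixed interval $[s_-,s_+]\subset(0,1)$, and $s_\pm=\tanh J_\pm$. As $d\to\infty$, we assume that the empirical law of the $J_k$ converges to a law $\rho$ without atoms, whose support contains $J_-$ and $J_+$. Independent uniform $s_k$ satisfy this almost surely.

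**Corpus:** Fix $\nu>1$, and set $N=m^\nu$ and $c=N/m^2$. The counts $C_{xy}=C_{yx}$ are Poisson with mean $cM(x,y)$, independently over unordered pairs. The empirical version of $M$ is $\hat M=C/c$.

**Targets:** A *reweighting* is a nondecreasing concave function $f$ on the nonnegative integers, with $f(0)=0<f(1)$. It may depend on $d$, and we interpolate it linearly. The target matrix is $F_{xy}=f(C_{xy})$. We say that $f$ has *knee* $\tau$ if, for some normalization $a_d>0$,
$$f(cr)=a_d\,m^{o(1)}\min(r,m^\tau)$$
uniformly for $r$ between the smallest and largest entries of $M$.

| Target | $f(j)$ | Knee $\tau$ |
|---|---|---|
| $\hat M$ | $j/c$ | $1$ |
| log-counts | $\log(1+j)$ | $2-\nu$ |
| $\log(\hat M+\varepsilon)$, $\varepsilon=m^{\xi+o(1)}$ | $\log(1+j/(c\varepsilon))$ | $\max(2-\nu,\xi)$ |
| $2(\hat M-1)/(\hat M+1)$ | $4j/(j+c)$ | $\max(2-\nu,0)$ |

Each target is shifted so that unobserved pairs give zero. In $\mathbb EF$, this moves only the eigenvalue of the constant vector. The positive PMI, $\max(\log\hat M,0)$, is not always concave. Appendix A5 shows that Theorems 1(b) and 2(b) still hold for it, with $\tau=\max(2-\nu,0)$.

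**Embeddings and analogies:** As in [1], the spectral embedding is $W_x=(\hat\lambda_i^{1/2}\hat v_i(x))_{i\le K}$, built from the top $K$ eigenpairs of $F$. Write $x^a$ for $x$ with attribute $a$ flipped. A query $(x,a,b)$, with $a\ne b$, forms the vector $q=W_{x^a}+W_{x^b}-W_x$. It is *solved* if
$$\|q-W_z\|>\|q-W_{x^{ab}}\|+e^{-\sqrt d}\,\bar r\qquad\text{for all } z\neq x^{ab},\tag{1}$$
where $\bar r$ is the root mean square norm of the word vectors. The *accuracy* is the fraction of queries solved. This is top-1 accuracy, with ties up to the tolerance $e^{-\sqrt d}$ counted as failures.

## 5. Word embedding from reweighted counts

The entrywise power $M^\beta$ is again a matrix of the model, up to scale, with strengths $t_k(\beta)=\tanh(\beta J_k)$. Let $T_\beta=M^\beta/\|M^\beta\|$, where $\|\cdot\|$ is the operator norm. Its eigenvectors and eigenvalues are indexed by sets $S$ of attributes:
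$$\chi_S(x)=\prod_{k\in S}x_k,\qquad t_S(\beta)=\prod_{k\in S}t_k(\beta).$$
The average entry of $M^\beta$ is $m^{\psi(\beta)+o(1)}$, where
$$\psi(\beta)=\int\big[\log_2\cosh(\beta J)-\beta\log_2\cosh J\big]\,d\rho(J).$$
This function is strictly convex and vanishes at $0$ and $1$. The positive numbers
$$I=\psi'(1),\qquad L=-\psi'(0),\qquad \Gamma=-\min\psi$$
compare $P(x,y)$ with $P(x)P(y)$, in bits per attribute. They are the mutual information, the reverse relative entropy and the Chernoff information.

For $-L<\tau<I$, let $\beta(\tau)$ solve $\psi'(\beta)=\tau$. Set $\beta(\tau)=0$ for $\tau\le-L$ and $\beta(\tau)=1$ for $\tau\ge I$. The exponent of the corpus is
$$\beta_\nu=\beta(2-\nu).$$

**Theorem 1:** *Fix $\nu>1$.*

*(a) For every sequence of reweightings there are nonrandom probability measures $\pi_d$ on $[\beta_\nu,1]$ such that, in probability,*
$$\Big\|\frac F{\|F\|}-\int T_\beta\,d\pi_d(\beta)\Big\|\to0 .$$

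*(b) If $f$ has knee $\tau$, one may take $\pi_d$ to be the point mass at $\beta(\tau)$.*

**Proof sketch:** Every reweighting is linear on pairs seen at most once. A logarithm therefore grows like $M$ below its knee and is nearly flat above it. When $-L<\tau<I$, the mass of each row concentrates on pairs near the knee. Among these pairs, the agreements $x_ky_k$ behave like independent spins at inverse temperature $\beta(\tau)$. Appendices A1 and A2 give the proof.

**Result 1:** For $\nu\le2-I$, *every* reweighting has the same limit as the raw matrix $M$. For log-counts, the exponent then falls from $1$ to $0$ as $\nu$ goes from $2-I$ to $2+L$. The PMI corresponds to the end of this range, since $\log M=\lim_{\beta\to0}(M^\beta-1)/\beta$.

**Result 2:** For all $\nu\ge2$, the positive PMI, the empirical $M^\star$, and $\log(\hat M+\varepsilon)$ with fixed $\varepsilon$ have the same exponent $\beta(0)=\operatorname{argmin}\psi$. As $s_+\to0$, $\psi$ becomes proportional to $\beta^2-\beta$, so $\beta(0)\to1/2$. For many weak attributes, these three targets thus act as a square root.

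## 6. Embedding dimension required for analogies

At exponent $\beta>0$, a product of $p$ attributes of strength $s_+$ outranks an attribute of strength $s_-$ exactly when $p<R(\beta)$, where
$$R(\beta)=\frac{\log\tanh(\beta J_-)}{\log\tanh(\beta J_+)}.$$
This function increases strictly from $R(0^+)=1$ to $R(1)=\log s_-/\log s_+$ (Appendix A4).

**Theorem 2:** *Fix $\nu>1$ and an integer $p\ge1$. In each case below there is a constant $a_0>0$ such that the conclusion holds with probability tending to one.*

*(a) Suppose $\nu<2+L$ and $p<R(\beta_\nu)$. For any sequence of reweightings, the accuracy is zero at every $K\le a_0d^p$.*

*(b) Suppose $f$ has knee $\tau>-L$ and $p<R(\beta(\tau))<p+1$. The accuracy is zero at every $K\le a_0d^p$, and it is $1-o(1)$ at some nonrandom $K\le d^p+1$. If $p=1$, every query is solved at $K=d+1$.*

**Proof sketch:** Order $d^p$ products precede the weakest attributes in the spectrum. Until they have all been included, words that differ only in a weak attribute have exponentially close vectors. Afterwards the products distort the parallelograms, but a counting argument shows that the correct word remains the nearest. Appendices A3 and A4 give the proof.

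**Result 3:** For integers $2\le p<R(1)$, define
$$\nu_p=2-\psi'\big(R^{-1}(p)\big),\qquad 2-I<\dots<\nu_3<\nu_2<2+L .$$
As $\nu$ increases through $\nu_p$, the least dimension achievable by any reweighting drops from order $d^p$ to order $d^{p-1}$.

In particular, if $s_+^2>s_-$, the linear embedding of [1] has a sharp threshold at $N=m^{\nu_2}$. Below it, every reweighting needs $\Omega(d^2)$ dimensions. Above it, $d+1$ suffice. One may use log-counts for $\nu<2+L$, and otherwise $\varepsilon=m^\xi$ with $\xi$ slightly above $-L$.

## 7. Word embedding from negative sampling

SGNS with $\kappa$ negative samples per observed pair also draws independent Poisson counts $C^-_{xy}$ of mean $\kappa c$. We tie word and context vectors, as in the factorization $W^\top W$, and allow one scalar offset. The loss is
$$\mathcal L=\sum_{\{x,y\}}C_{xy}\log(1+e^{-\zeta_{xy}})+C^-_{xy}\log(1+e^{\zeta_{xy}}),\qquad \zeta_{xy}=W_x\cdot W_y+b_0 .$$
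It is minimized over $W_x\in\mathbb R^d$ with $\|W_x\|\le d$, and over $|b_0|\le d^2$.

**Theorem 3:** *Let $\kappa=m^{\tau+o(1)}$ with $\tau\ge0$, and let $\beta=\beta(\tau)$. Suppose that*
$$\nu>1-\psi(\beta)-(1-\beta)\psi'(\beta).\tag{2}$$
*There is $\delta>0$ such that, with probability tending to one, every global minimizer has accuracy at least $1-m^{-\delta}$ and satisfies*
$$\frac1m\sum_x\big\|W_x-w-\mathsf O\,(\sqrt{J_k}\,x_k)_{k\le d}\big\|^2\le m^{-\delta}$$
*for some vector $w$ and orthogonal matrix $\mathsf O$.*

**Proof sketch:** The loss weights a pair by about $\min(M,\kappa)$, so it fits the PMI on an exponentially small fraction of the pairs. In dimension exactly $d$, those pairs already force the hypercube geometry. Appendix A6 gives the proof.

**Result 4:** For fixed $\kappa$, condition (2) reads $\nu>1+\Gamma$. For $\tau\ge I$ it reads $\nu>1$, which is the exponent needed merely to see most words.

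Convexity gives $\Gamma\le I$. If $s_+\le3/4$, then $I\le1-H_2(1/8)<1/2$, where $H_2$ is the binary entropy. Hence at $N=m^{3/2}$, SGNS with one negative sample succeeds in dimension $d$, while every reweighting still behaves like the raw matrix $M$.

**Example:** Take $s_-=0.1$ and $s_+=0.7$, so that $R(1)\approx6.46$. At $N=m^{3/2}$, log-counts and the positive PMI need dimension of order $d^6$. Numerical evaluation gives $0.45<\beta(0)<0.5$ and $3<R(\beta(0))<4$. The positive PMI therefore still needs order $d^3$ at every $\nu\ge2$.

## 8. Discussion

The matrices $M$ and $\log M$ compared in [1] are the two ends of the family $M^\beta$, and the corpus size decides which member a spectral method sees. More text lowers $\beta$, which moves products of attributes down the spectrum and reduces the dimension needed. The extra dimensions are a cost of treating unobserved pairs as entries to be reproduced. SGNS gives those pairs almost no weight and avoids the cost, in line with the conjecture of [2].

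### Limitations

We assume a complete vocabulary with equal, known word frequencies, and independent counts. The results are asymptotic in $d$ and have not been tested on text. The lower bound uses the tie tolerance in (1), and we do not determine the required dimension when $R(\beta)$ is an integer. Theorem 3 is a sufficient condition for global minimizers and does not address training dynamics.

# Appendices

## A1. Mean and fluctuations of the target

We write "whp" for "with probability tending to one". The letter $\eta$ denotes a bound $m^{-\delta}$, where the constant $\delta>0$ may change from line to line. It therefore absorbs factors $d^{O(1)}$.

Write $xy$ for the coordinatewise product. Then $M(x,y)=e^{U(xy)}$, where $U(z)=\sum_k(J_kz_k-\log\cosh J_k)$. Let $Q_\beta(z)\propto e^{\beta U(z)}$ be the product probability measure with means $t_k(\beta)$, and let $\mathbb E_\beta$ be its expectation. Uniformly for $\beta\in[-1,2]$,
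$$\mathbb E_\beta U=u_\beta+o(d),\qquad u_\beta:=\psi'(\beta)\log m .$$

**Truncation.** Let $M_{\max}$ be the largest entry of $M$, and let $j_*=\lceil8\max(d,cM_{\max})\rceil$. Each count exceeds $j_*$ with probability at most $(e/8)^{j_*}\le m^{-8}$. We may therefore replace $f(j)$ by $f(\min(j,j_*))$. This is again a reweighting, it keeps any knee of $f$, and whp it leaves $F$ unchanged.

**The mean.** Let $h(r)=\mathbb Ef(Z)$, with $Z$ Poisson of mean $r$. The derivatives $h'$ and $h''$ are the expected first and second differences of $f$. So $h$ is nondecreasing and concave, and $h(0)=0$. Moreover
$$\tfrac12f(r)\le h(r)\le f(r).\tag{3}$$
The upper bound is Jensen's inequality. For $r\le1$, we have $h(r)\ge f(1)(1-e^{-r})\ge f(r)/2$. For $r\ge1$, use $f(Z)\ge f(r)\min(Z/r,1)$ and $\mathbb E(r-Z)_+\le\sqrt r/2$.

Put $g(u)=h(ce^u)$. Since $h$ is nondecreasing and $h(r)/r$ is nonincreasing,
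$$0\le(\log g)'\le1.\tag{4}$$
Define
$$D=\sum_zg(U(z)),\qquad \mu(z)=\frac{g(U(z))}D,\qquad A=\frac FD,\qquad \bar A=\mathbb EA,\qquad\Delta=A-\bar A .$$
The matrix $\bar A(x,y)=\mu(xy)$ is symmetric and stochastic. Its eigenvectors are the $\chi_S$, with eigenvalues $\lambda_S=\mathbb E_\mu\chi_S$. Condition (1) is scale invariant, so we build embeddings from $A$.

**Lemma 1:** *All entries of $A$ lie in $[0,\eta]$, and whp $\|\Delta\|\le\eta$.*

*Proof.* Concavity gives $f(r)\ge f(j_*)r/j_*$ for $r\le j_*$. The rows of $M$ sum to $m$, so (3) gives $D\ge f(j_*)cm/(2j_*)$. The entries of $A$ are thus at most $\eta_0=2j_*/(cm)$. This is at most $\eta$, because $M_{\max}\le(1+s_+)^d$ and $cm=m^{\nu-1}$. The variances in each row also sum to at most $\eta_0$.

The matrix Bernstein inequality [12] states that independent centered symmetric $m\times m$ matrices with $\|X_i\|\le\eta_0$ and $\|\sum\mathbb EX_i^2\|\le\eta_0$ satisfy
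$$\mathbb P\Big(\big\|\sum X_i\big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2}{2\eta_0(1+t/3)}\Big).$$
Apply it with one summand per unordered pair and $t=\eta_0^{1/4}$. ∎

## A2. Proof of Theorem 1

We first locate the mass of $\mu$.

**Lemma 2:** *Under $\mu$, whp $u_{\beta_\nu}-o(d)\le U\le u_1+o(d)$. If $f$ has knee $\tau$, then whp $U=u_{\beta(\tau)}+o(d)$.*

*Proof.* For $\beta\in[0,1]$, the density of $\mu$ with respect to $Q_\beta$ is proportional to $g_\beta(U)$, where $g_\beta(u)=g(u)e^{-\beta u}$. By (4), $\log g_\beta$ is 1-Lipschitz. Under $Q_\beta$ we have $U=u_\beta+o(d)$ whp, so
$$\mathbb E_\beta\, g_\beta(U)\ge m^{-o(1)}g_\beta(u_\beta).$$
Hoeffding's inequality gives $Q_\beta(|U-u_\beta|>\gamma d)\le\eta$ for each fixed $\gamma>0$.

Suppose that $g_\beta\le m^{o(1)}g_\beta(u_\beta)$ on one side of $u_\beta$, within the range of $U$. Then a deviation by $\gamma d$ to that side has vanishing $\mu$-probability. This applies in three cases.

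- For $\beta=1$ it applies on the right, since $g_1$ is nonincreasing.
- For $\beta=\beta_\nu$ it applies on the left. If $\beta_\nu=0$, then $g_0=g$ is nondecreasing. Otherwise $ce^u\le1$ for $u\le u_\beta$, so (3) gives $g_\beta(u)\le2g_\beta(u_\beta)$ there.
- For a knee $\tau$ and $\beta=\beta(\tau)$ it applies on both sides. Indeed $\min(e^u,m^\tau)e^{-\beta u}$ is maximal at $u_\beta$, and (3) transfers this to $g_\beta$ up to a factor $m^{o(1)}$. ∎

We will use the following bound twice. If $|r_k|,|t_k|\le\vartheta<1$, then uniformly in $S$,
$$\Big|\prod_{k\in S}r_k-\prod_{k\in S}t_k\Big|\le|S|\,\vartheta^{|S|-1}\max_k|r_k-t_k|=O\big(\max_k|r_k-t_k|\big).\tag{5}$$

**Lemma 3:** *Let $H\ge0$ be continuous and supported in $[-1,1]$, with $\int H=\Omega(1)$ and Fourier transform $|\hat H(\omega)|=O(1/(1+\omega^2))$. Let $\beta\in[-1,2]$ and $u=\mathbb E_\beta U$. Uniformly in $H$, $\beta$ and $S$,*
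$$\mathbb E_\beta H(U-u)=\Theta(d^{-1/2}),\qquad \mathbb E_\beta[H(U-u)\chi_S]=\big(t_S(\beta)+o(1)\big)\,\mathbb E_\beta H(U-u).$$
*The upper bound $\mathbb E_\beta H(U-u')=O(d^{-1/2})$ holds uniformly over all real $u'$.*

*Proof.* Let $\varphi_S(\omega)=\mathbb E_\beta[e^{i\omega(U-u)}\chi_S]$, so that $\mathbb E_\beta[H(U-u)\chi_S]=\frac1{2\pi}\int\hat H\varphi_S$. Up to a phase independent of $S$, the function $\varphi_S$ is the product of the factors
$$\cos\omega J_k+it_k\sin\omega J_k\quad(k\notin S),\qquad t_k\cos\omega J_k+i\sin\omega J_k\quad(k\in S).$$
Their squared moduli are $1-(1-t_k^2)\sin^2\omega J_k$ and $1-(1-t_k^2)\cos^2\omega J_k$. Both are at most $1-\frac14(1-t_k^2)\sin^22\omega J_k$. Hence, for a constant $\alpha>0$ and every $S$,
$$|\varphi_S(\omega)|\le\exp\Big(-\alpha\sum_k\sin^22\omega J_k\Big).$$

Fix a large number $\Omega_0$ and consider three ranges of $\omega$.

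- For $|\omega|\le\pi/(4J_+)$, the bound is $e^{-\Omega(d\omega^2)}$.
- For $\pi/(4J_+)\le|\omega|\le\Omega_0$, it is exponentially small. Indeed $\frac1d\sum_k\sin^22\omega J_k$ converges uniformly there to $\int\sin^2(2\omega J)\,d\rho$. This limit is continuous in $\omega$, and it is positive because $\rho$ has no atoms.
- On any unit interval, Hölder's inequality gives $\int|\varphi_S|\le\prod_k\big(\int e^{-\alpha d\sin^22\omega J_k}d\omega\big)^{1/d}=O(d^{-1/2})$. So the range $|\omega|>\Omega_0$ contributes $O(d^{-1/2}/\Omega_0)$ to $\int|\hat H\varphi_S|$.

Altogether $\int|\hat H\varphi_S|=O(d^{-1/2})$. This proves the last claim, since a translation of $H$ changes $\hat H$ only by a phase. Also, the part of this integral over $|\omega|>\Omega_0/\sqrt d$ is $O(d^{-1/2}/\Omega_0)+o(d^{-1/2})$.

Now let $|\omega|\le\Omega_0/\sqrt d$. The ratio of the second factor above to the first is $t_k+O(|\omega|)$, so (5) gives $\varphi_S=(t_S+o(1))\varphi_\emptyset$. Further, $\hat H(\omega)=\hat H(0)+o(1)$ and $\varphi_\emptyset(\omega)=e^{-\sigma^2\omega^2/2}+o(1)$, where $\sigma^2=\operatorname{Var}_\beta U=\Theta(d)$. Integrate, let $d\to\infty$, and then let $\Omega_0\to\infty$. This gives
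$$\mathbb E_\beta[H(U-u)\chi_S]=\frac{t_S\hat H(0)+o(1)}{\sqrt{2\pi}\,\sigma},$$
which implies the first two claims. ∎

**Proof of the theorem.** Let $\Phi(v)=(1-|v|)_+$, so that $\sum_{n\in\mathbb Z}\Phi(U-n)=1$. Set $w_n=\mathbb E_\mu\Phi(U-n)$. For integers $n$ between $\mathbb E_{-1}U$ and $\mathbb E_2U$, define $\beta_n$ by $\mathbb E_{\beta_n}U=n$. By Lemma 2, all but $o(1)$ of the weight lies on such $n$, with $\beta_n$ within $o(1)$ of $[\beta_\nu,1]$. In case (b), it lies on those with $\beta_n=\beta(\tau)+o(1)$.

The measure $\mu(z)\Phi(U(z)-n)$ is proportional to $Q_{\beta_n}(z)H_n(U(z)-n)$, where
$$H_n(v)=\Phi(v)\,e^{-\beta_nv}\,h_n(e^v),\qquad h_n(r)=h(ce^nr)/h(ce^n).$$
On $[1/e,e]$, the concave function $h_n$ takes values in $[1/e,e]$, and its derivative is monotone with values in $[0,e]$. So $\int H_n=\Theta(1)$ and $H_n'$ has bounded total variation, uniformly in $n$ and $f$. It follows that $|\hat H_n(\omega)|=O(1/(1+\omega^2))$. Lemma 3 now gives
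$$\lambda_S=\sum_nw_n\,t_S(\beta_n)+o(1)\qquad\text{uniformly in }S.$$
By (5), moving $\beta_n$ by $o(1)$ changes each $t_S$ by a uniform $o(1)$. We obtain measures $\pi_d$ as in the theorem, with
$$\max_S\Big|\lambda_S-\int t_S(\beta)\,d\pi_d\Big|\to0.\tag{6}$$
The matrices $\bar A$ and $T_\beta$ share their eigenvectors, so (6) is convergence in operator norm. Lemma 1 replaces $\bar A$ by $A$ and gives $\|A\|\to1$. ∎

## A3. Stability of every word vector

By (6), $|\lambda_S|\le s_+^{|S|}+o(1)$. So only $d^{O(1)}$ eigenvalues exceed any fixed positive number. Consequently, any subinterval of $(0,1)$ whose length and left endpoint are bounded below contains a point $\theta$ at distance at least $d^{-O(1)}$ from every $\lambda_S$. We call such a point a *cutoff*.

**Lemma 4:** *Let $\theta$ be a cutoff, $\mathcal F=\{S:\lambda_S>\theta\}$ and $K=|\mathcal F|$. Whp the $K$-dimensional embedding satisfies*
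$$\max_{x,y}\Big|\,m\,W_x\cdot W_y-\sum_{S\in\mathcal F}\lambda_S\chi_S(xy)\Big|\le\eta .$$

*Proof.* We use the Davis–Kahan theorem [13] in the following form. Suppose that symmetric matrices $A,A'$ each have exactly $K$ eigenvalues above $\theta$, and none within $\gamma$ of $\theta$. Then their top $K$ orthonormal eigenvector matrices satisfy
$$\min_{\mathsf O}\|V-V'\mathsf O\|_F\le\|(A-A')V'\|_F/\gamma,$$
where $\mathsf O$ ranges over orthogonal matrices. By Weyl's inequality, this applies with $\gamma=d^{-O(1)}$ to any two matrices within $\eta$ of $\bar A$.

Let $AV=V\Lambda$ be the top $K$ eigensystem of $A$. Let $\Pi$ project onto the span of $\{\chi_S:S\in\mathcal F\}$, and put $Y=(\mathrm{Id}-\Pi)V$. Davis–Kahan and Lemma 1 give $\|Y\|_F\le\eta$ and $\|VV^\top-\Pi\|\le\eta$. Write $\|\cdot\|_*$ for the largest Euclidean norm of a row.

*Step 1: leave one out.* Form $A^{(x)}$ by replacing row and column $x$ of $A$ by their means. Then $\|A^{(x)}-\bar A\|\le\|\Delta\|$. The top eigenvectors $V^{(x)}$ of $A^{(x)}$ are independent of the row $\Delta_x$. Apply the scalar Bernstein inequality to each column, with the bounds from Lemma 1. Whp, for all $x$,
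$$\|\Delta_xV^{(x)}\|\le\eta\|V^{(x)}\|_* .$$
Row $x$ of $(A-A^{(x)})V^{(x)}$ is $\Delta_xV^{(x)}$, and each row $y\neq x$ is $\Delta_{yx}V^{(x)}_x$. Davis–Kahan therefore gives $\|V-V^{(x)}\mathsf O\|_F\le\eta\|V^{(x)}\|_*$ for some $\mathsf O$. In particular $\|V^{(x)}\|_*\le2\|V\|_*$. Since $\|\Delta_xV\|\le\|\Delta_xV^{(x)}\|+\|\Delta\|\,\|V-V^{(x)}\mathsf O\|_F$, we get
$$\|\Delta V\|_*\le\eta\|V\|_*.\tag{7}$$

*Step 2: mixing.* By (4), flipping $z_k$ changes $\mu(z)$ by a factor at most $e^{2J_k}$. So the mean of $z_k$, given any other coordinates, is at most $s_+$ in absolute value.

Take $n=\lceil\log d/\log(1/s_+)\rceil$ independent samples from $\mu$. Given the first $k-1$ coordinates of all the samples, coordinate $k$ of their product has mean at most $s_+^n\le1/d$ in absolute value. Hence
$$\bar A^n(x,y)\le(1+1/d)^d/m\le e/m.\tag{8}$$
The rows of $\bar A^n$ are probability vectors, so their Euclidean norms are at most $\sqrt{e/m}$.

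*Step 3: iteration.* Since $\Pi$ commutes with $\bar A$, we have $Y=(\bar AY+(\mathrm{Id}-\Pi)\Delta V)\Lambda^{-1}$. Iterating gives
$$Y=\bar A^nY\Lambda^{-n}+\sum_{j<n}\bar A^j(\mathrm{Id}-\Pi)\Delta V\Lambda^{-j-1}.$$
The powers of $\Lambda^{-1}$ have norm at most $\theta^{-n}=d^{O(1)}$. Multiplication by $\bar A$ does not increase $\|\cdot\|_*$. Multiplication by $\mathrm{Id}-\Pi$ increases it by a factor at most $1+K$. So (7) and (8) give
$$\|Y\|_*\le\eta\,(m^{-1/2}+\|V\|_*).$$
The rows of $\Pi$ have norm $\sqrt{K/m}$, so $\|V\|_*\le\sqrt{K/m}+\|Y\|_*$. It follows that $\|Y\|_*\le\eta m^{-1/2}$.

The Gram matrix $G=V\Lambda V^\top$ thus differs from $\Pi G\Pi$ by at most $\eta/m$ in each entry. Also $G=VV^\top A$, so $\|G-\Pi\bar A\|\le\eta$. The entries of $\Pi(G-\Pi\bar A)\Pi$ are then at most $\eta K/m$. Finally, $\Pi\bar A\Pi$ has entries $\frac1m\sum_{S\in\mathcal F}\lambda_S\chi_S(xy)$. ∎

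## A4. Proof of Theorem 2

**Monotonicity of $R$.** Let $\ell(v)=-\log\tanh v$ and $y=e^{-2v}$. Then
$$\frac{\ell(v)}{-v\ell'(v)}=\frac{\operatorname{artanh}y}{y}\int_0^2y^r\,dr,$$
which increases strictly with $y$. So $-v\ell'(v)/\ell(v)$ increases strictly with $v$, and $R(\beta)=\ell(\beta J_-)/\ell(\beta J_+)$ increases strictly with $\beta$.

**Lower bounds.** Let $\underline\beta=\beta_\nu$ in case (a), and $\underline\beta=\beta(\tau)$ in case (b). Monotonicity gives $\tanh^p(\beta J_+)>\tanh(\beta J_-)$ on $[\underline\beta,1]$.

Call an attribute *strong* if $J_k\ge J_+-\gamma$, and *weak* if $J_k\le J_-+\gamma$. There are $\Omega(d)$ of each kind. By compactness we can fix $\gamma>0$ such that
$$t_S(\beta)\ge t_k(\beta)+3\gamma\qquad\text{on }[\underline\beta,1],$$
for every set $S$ of $p$ strong attributes and every weak $k$.

Fix a weak $k$, let $\theta_0=\int t_k\,d\pi_d$, and choose a cutoff in $[\theta_0+\gamma,\theta_0+2\gamma]$. By (6), $\mathcal F$ contains all sets of $p$ strong attributes, so $|\mathcal F|\ge a_0d^p$. It contains no set $S\ni k$, because such a set has $t_S\le t_k$.

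Lemma 4 gives $\|W_z-W_{z^k}\|^2\le\eta/m$ for every word $z$, in dimension $|\mathcal F|$. The same holds in each smaller dimension, since coordinates are only removed. On the other hand $\bar r^2\ge\|A\|/m=(1+o(1))/m$. So for every query, flipping attribute $k$ of the correct answer gives a word that violates (1).

**Upper bound.** Let $\beta=\beta(\tau)$. Choose a cutoff in a fixed closed interval strictly between $\tanh^{p+1}(\beta J_+)$ and $\tanh(\beta J_-)$. By (6), $\mathcal F$ contains the empty set and all singletons, and no set of size above $p$. So $K=|\mathcal F|\le d^p+1$.

First consider the ideal vectors $\bar W_x=(\sqrt{\lambda_S/m}\,\chi_S(x))_{S\in\mathcal F}$. They all have the same norm. Coordinate $S$ of $\bar W_{x^a}+\bar W_{x^b}-\bar W_x$ is $\epsilon_S$ times coordinate $S$ of $\bar W_{x^{ab}}$, where $\epsilon_S=-3$ if $S\supseteq\{a,b\}$ and $\epsilon_S=1$ otherwise.

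Let $z$ differ from $x^{ab}$ on a nonempty set $X$ of attributes. Call $S$ *odd* if $|S\cap X|$ is odd. Computing with the ideal vectors and applying Lemma 4, we get
$$m\big(\|q-W_z\|^2-\|q-W_{x^{ab}}\|^2\big)\ge4\sum_{S\in\mathcal F\text{ odd}}\epsilon_S\lambda_S-\eta\ \ge\ 4(\theta n_+-3n_-)-\eta.\tag{9}$$
Here $n_-$ counts the odd sets in $\mathcal F$ that contain $\{a,b\}$, and $n_+$ counts the other odd sets in $\mathcal F$. Any singleton in $X$ shows that $n_+\ge1$. If $p=1$, then $n_-=0$ for every query.

For general $p$, fix any small $\gamma>0$ and suppose $J_a,J_b\le J_+-2\gamma$. We claim that $n_-=O(n_+/d)$, uniformly in $X$.

Split the attributes with $J_k\ge J_+-\gamma$ according to membership in $X$. Let $\mathcal B$ be the larger part, so $|\mathcal B|=\Omega(d)$. If $a$ or $b$ has the same membership in $X$ as the elements of $\mathcal B$, let $Z$ consist of one such element. Otherwise let $Z=\{a,b\}$.

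Take $S$ counted by $n_-$, and replace $Z$ by $|Z|$ elements of $\mathcal B\setminus S$. The resulting set $S'$ is odd and does not contain $\{a,b\}$. The ratio $t_{S'}/t_S$ exceeds a constant larger than $1$, and $t_S\ge\theta-o(1)$. So (6) gives $S'\in\mathcal F$, and $S'$ is counted by $n_+$. Each $S$ yields $\Omega(d)$ sets $S'$, and each $S'$ comes from at most $p^2$ sets $S$. This proves the claim.

For these queries, the right side of (9) is at least $\theta$ for large $d$. All word vectors have norm at most $d^{O(1)}m^{-1/2}$. The correct word therefore wins by at least $d^{-O(1)}\bar r$, and (1) holds. Since $\rho$ has no atom at $J_+$, the limiting fraction of excluded pairs $(a,b)$ tends to zero with $\gamma$. ∎

## A5. Extension to the positive PMI

Let $f(j)=\max(\log(j/c),0)$. For $\nu<2$, eventually $c\le1/2$. Then $f$ is concave on the integers and has knee $2-\nu$, so there is nothing more to prove.

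Let $\nu\ge2$. Write $f=f_1-f_2$, where $f_2(j)=\min(j/c,1)$ and $f_1=f+f_2$. Both $f_1$ and $f_2$ are reweightings with knee $0$. Truncate all three functions at $j_*$, and let $D,D_1,D_2$ be their expected row sums.

We claim that $D_2=O(D)$. Choose $\beta$ with $\mathbb E_\beta U=2$, so that $\beta\to\beta(0)\in(0,1)$, and put $Z_\beta=\sum_ze^{\beta U(z)}$. By Lemma 3, $U$ falls in any unit interval with $Q_\beta$-probability $O(d^{-1/2})$, and in $[1,3]$ with probability $\Omega(d^{-1/2})$. The first fact gives
$$D_2\le Z_\beta\,\mathbb E_\beta\min\big(e^{(1-\beta)U},e^{-\beta U}\big)=O(Z_\beta d^{-1/2}).$$
If $U(xy)\ge1$, Cantelli's inequality and $c\geq1$ give $\mathbb P(C_{xy}\ge2c)=\Omega(1)$. The second fact then gives $D=\Omega(Z_\beta d^{-1/2})$, which proves the claim.

Now $\bar A=(D_1\bar A_1-D_2\bar A_2)/D$ has bounded coefficients that sum to one. So (6) holds with the point mass at $\beta(0)$. Also $0\le A\le(D_1/D)A_1$ entrywise. This gives Lemma 1, and it gives (8) with $d^{O(1)}$ in place of $e$, which suffices for Lemma 4. The proofs of Theorems 1(b) and 2(b) use nothing else.

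## A6. Proof of Theorem 3

Let $W^*_x=(\sqrt{J_k}\,x_k)_{k\le d}$ and $b_0^*=-\sum_k\log\cosh J_k-\log\kappa$. These parameters are admissible for large $d$, and their scores are $\zeta^*=\log(M/\kappa)$.

**Step 1: the scores are accurate on informative pairs.** For each pair, set $\sigma=1/(1+e^{-\zeta})$ and define $\sigma^*$ likewise. The means of $C$ and $C^-$ are $c(M+\kappa)\sigma^*$ and $c(M+\kappa)(1-\sigma^*)$. For fixed parameters, the Poisson generating function gives
$$\mathbb E\,e^{(\mathcal L(\zeta^*)-\mathcal L(\zeta))/2}=e^{-\mathcal H(\zeta)},$$
where
$$\mathcal H(\zeta)=\frac12\sum_{\{x,y\}}c(M+\kappa)\Big[(\sqrt\sigma-\sqrt{\sigma^*})^2+(\sqrt{1-\sigma}-\sqrt{1-\sigma^*})^2\Big].$$
Hence $\mathcal L(\zeta)\le\mathcal L(\zeta^*)+1$ has probability at most $e^{1/2-\mathcal H(\zeta)}$.

Whp the total count is $m^{O(1)}$, and then $\mathcal L$ and $\mathcal H$ are $m^{O(1)}$-Lipschitz in the parameters. A fixed net of size $e^{O(md^2)}$ therefore approximates both within $1$. A union bound over the net shows that whp every minimizer has $\mathcal H=O(md^2)$. The rest of the proof is deterministic, given such a minimizer.

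For each pair, one of $|\log(\sigma/\sigma^*)|$ and $|\log((1-\sigma)/(1-\sigma^*))|$ is at least $|\zeta-\zeta^*|/2$. So the bracket in $\mathcal H$ is at least a constant times $\sigma^*(1-\sigma^*)\min(1,|\zeta-\zeta^*|^2)$. Since $(M+\kappa)\sigma^*(1-\sigma^*)\ge\frac12\min(M,\kappa)$,
$$\sum_{x,y}c\min(M,\kappa)\min\big(1,|\zeta-\zeta^*|^2\big)=O(md^2).\tag{10}$$

Let $P_\beta(x,y)=Q_\beta(xy)/m=M^\beta m^{-2-\psi(\beta)+o(1)}$, and fix $\gamma>0$. Outside a set of $P_\beta$-probability $\eta$, we have $|\log_mM-\psi'(\beta)|\le\gamma$. Since $\psi'(\beta)\le\tau$, these pairs satisfy
$$c\min(M,\kappa)\ge m^{\nu+\psi(\beta)+(1-\beta)\psi'(\beta)-2\gamma-o(1)}\,P_\beta(x,y).$$
By (2), the exponent exceeds a constant larger than $1$ when $\gamma$ is small. All scores are $O(d^2)$, so (10) yields
$$\mathbb E_{P_\beta}|\zeta_{xy}-\zeta^*_{xy}|^2\le\eta.\tag{11}$$

**Step 2: rigidity.** Let $B_x$ be the $d\times d$ matrix whose $k$th column is $x_k(W_x-W_{x^k})/(2\sqrt{J_k})$. Its norm is $d^{O(1)}$, and
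$$(B_x^\top B_y)_{kl}=\frac{x_ky_l}{4\sqrt{J_kJ_l}}\big(\zeta_{x,y}-\zeta_{x^k,y}-\zeta_{x,y^l}+\zeta_{x^k,y^l}\big).$$
With $\zeta^*$ in place of $\zeta$, the right side is $\delta_{kl}$. Flipping one coordinate changes $P_\beta$ by a bounded factor. So (11) gives $\mathbb E_{P_\beta}\|B_x^\top B_y-\mathrm{Id}\|_F^2\le\eta$.

Draw a uniform word and make three conditionally independent noisy copies $x,x',y$ of it. In each copy, flip coordinate $k$ independently with probability $(1-\sqrt{t_k(\beta)})/2$. Every two of the copies have joint law $P_\beta$. By Markov's inequality, with probability at least $1-\eta$ the three matrices
$$B_x^\top B_y,\qquad B_{x'}^\top B_y,\qquad B_x^\top B_{x'}$$
are all within $\eta$ of the identity.

On this event the square matrix $B_y$ is invertible, with $\|B_y^{-1}\|\le2\|B_x\|=d^{O(1)}$. Subtracting the first two matrices gives $\|B_x-B_{x'}\|_F\le\eta$. The third then gives $\|B_x^\top B_x-\mathrm{Id}\|\le\eta$.

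Let $\bar B$ be the average of $B_x$ over all words. Expanding in the basis $\chi_S$, and using $t_S\le s_+$ for $S\ne\emptyset$, we get
$$2(1-s_+)\,\mathbb E\|B_x-\bar B\|_F^2\le\mathbb E\|B_x-B_{x'}\|_F^2\le\eta .$$
So $\bar B$ is within $\eta$ of an orthogonal matrix $\mathsf O$, and $\mathbb E\|B_x-\mathsf O\|_F^2\le\eta$.

Put $r_x=W_x-\mathsf OW_x^*$. Then $r_x-r_{x^k}$ is $2\sqrt{J_k}\,x_k$ times column $k$ of $B_x-\mathsf O$. The Poincaré inequality on the cube gives
$$\mathbb E\|r_x-\mathbb Er_x\|^2\le\frac14\sum_k\mathbb E\|r_x-r_{x^k}\|^2\le\eta .$$
This is the claimed approximation, with $w=\mathbb Er_x$.

**Step 3: accuracy.** By Markov's inequality, all but a fraction $\eta$ of the words satisfy $\|W_x-w-\mathsf OW^*_x\|\le\eta$. Call these words *good*. Distinct good words are at distance at least $\sqrt{J_-}$.

If the four words of a query are good, then $\|q-W_{x^{ab}}\|\le\eta$. Since $\bar r\le d$, such a query is solved unless a word that is not good lies within $\sqrt{J_-}/3$ of $W_{x^{ab}}$. Each such word is that close to at most one good word. Every word is the answer to the same number of queries, so at most a fraction $\eta$ of the queries fail. ∎
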